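# The Price of Agreement in Differentially Private Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In private distributed optimization, $N$ agents minimize the sum of their cost functions over a subset of $\mathbb R^n$ while an adversary reads every message. The standard formulation measures accuracy at the average of the agents' estimates. As a separate requirement, it asks these estimates to agree. We ask how much of the error is due to this requirement. Consider $\epsilon$-differential privacy with $\epsilon\le1$ and $N\epsilon^2\ge n$, and well-conditioned costs with Lipschitz Hessians. The optimal mean squared error has order $n/(N\epsilon^2)$ with agreement, and we show that it has order
$$\min\Big\{\frac{n}{N\epsilon^2},\ \frac{n^3}{(N\epsilon^2)^2}\Big\}$$
without it. We find the optimal order for every Hölder exponent of the Hessians, and show that allowing a small constant disagreement does not improve the order. For every finite set of costs, the optimal error without agreement is determined by a second-order sensitivity of the minimizer. All lower bounds allow arbitrary interaction.

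## 1 Introduction

We study the private distributed optimization problem (PDOP) of Huang, Mitra and Vaidya [1]. Each of $N$ agents holds a secret strongly convex cost $f_i$ and an estimate $x_i$ of the minimizer $x^*$ of $\sum_i f_i$. A solution must meet three requirements: the messages are differentially private, the estimates converge to each other, and their average $\bar x$ is close to $x^*$.

The running example of [1] is a rendezvous, where $f_i$ is the squared distance to the home of agent $i$. In this example all of the error comes from the second requirement. If every agent stays at home and says nothing, then privacy is perfect and $\bar x=x^*$. This raises our question: *for general costs, how accurate can the average be if the agents need not agree?* The question matters whenever only the total of the individual decisions has an effect, as with loads on a power grid. It also bears on the common practice of reporting the error of $\bar x$ and the consensus error separately (see, for example, [2]).

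The accuracy bound stated in [1] has order $1/\epsilon^2$, as does the more recent one in [3]. Since the adversary sees all messages, the setting is that of local differential privacy. There, the optimal error for estimating a mean in the unit ball is of order
$$r^2:=\frac{n}{N\epsilon^2}$$
[4], even with full interaction [5, 6]. Rohde and Steinberger [7] describe the optimal rate for a broad class of functionals by a modulus of continuity. These lower bounds concern estimates computed from the messages. They do not apply to $\bar x$, which depends on every agent's secret.

Outputs that combine public messages with one's own data are studied in [8, 9], and in the two-party lower bound for inner products of McGregor et al. [10]. To our knowledge, the optimal accuracy of the average of such outputs has not been considered.

In this paper we determine it. For well-conditioned costs with $\alpha$-Hölder Hessians, $0\le\alpha\le1$, the optimal error without agreement is
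$$r^2\min\{1,\ r^{2\alpha}+nr^2\}$$
up to universal constants (Theorem 10). For smooth costs in fixed dimension, giving up agreement therefore squares the error. The gain begins only when $N\epsilon^2$ exceeds $n^2$. It disappears if the Hessians are merely bounded, or if the disagreement must stay below a small constant (Theorem 7).

The algorithm is simple. The agents compute a public estimate and a public Hessian, and each then takes one silent Newton step with its own exact gradient. This is the classical one-step estimator (see [11] for a distributed version) with the final averaging left undone.

The main work is in the lower bounds. As in [10], two groups of agents with independent inputs remain independent given the messages. Hence $\bar x$ cannot reproduce a product of two quantities, one hidden in each group. We construct costs for which $x^*$ contains such a product, and show that privacy leaves both factors uncertain in many directions.

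For an arbitrary set of costs, the key quantity is a second-order sensitivity. It measures how much the effect of one set of $\sqrt N/\epsilon$ agents on $x^*$ depends on another such set. Its square always gives a lower bound on the error, and gives the optimal order for finite sets of costs (Theorem 12). A dichotomy follows: either silence is exactly accurate, or the error is $\Omega((N\epsilon^2)^{-2})$ (Theorem 13).

## 2 Preliminaries

Throughout, $N\ge2$ and $0<\epsilon\le1$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $A\asymp B$ means $cB\le A\le CB$.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix or multilinear form. The Frobenius norm is $\|\cdot\|_F$, and $\|W\|_{L^p}=(\mathbb E\|W\|^p)^{1/p}$. The covariance of a random matrix is that of the vector formed by stacking its rows.

For positive semidefinite $D\times D$ matrices, the inequality of arithmetic and geometric means gives
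$$\operatorname{tr}(PQ)\ge D(\det P\det Q)^{1/D}.\tag{1}$$

Let $\|\cdot\|_{\psi_2}$ denote the sub-Gaussian norm. The following standard bound comes from Hoeffding's inequality and a union bound over $1/4$-nets [12, Sections 2.6 and 4.4].

**Proposition 1.** *Let $W_1,\dots,W_M$ be independent random $m\times k$ matrices, with $k\le m$. Suppose $\|u^TW_iv\|_{\psi_2}\le\beta$ for all unit vectors $u,v$. Then their average satisfies $\|\bar W-\mathbb E\bar W\|_{L^6}\le C\beta\sqrt{m/M}$.*

## 3 The Problem with Relaxed Agreement

A PDOP consists of a domain $\mathcal X\subseteq\mathbb R^n$, a known set $\mathcal F$ of cost functions, private costs $f_1,\dots,f_N\in\mathcal F$, and a sequence of communication graphs. We write $x^*$ for the minimizer of $\bar f=\frac1N\sum_i f_i$ over $\mathcal X$.

**Example 1.** The rendezvous costs are $\mathcal F_{\rm rv}=\{\|x-a\|^2:\|a\|\le1\}$. If agent $i$ has address $a_i$, then $x^*=\frac1N\sum_i a_i$.

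### 3.1 Domain, Cost Functions and Communication Graph

As in [1], $\mathcal X$ is compact and convex. The costs are differentiable and uniformly strongly convex, with uniformly bounded gradients on $\mathcal X$. The graph of each round is strongly connected. Our results hold for every such sequence of graphs.

Sections 4 and 5 use the following setting, in which we fix numerical bounds so that all constants are universal.

**Assumption 1.** The domain $\mathcal X$ is the ball of radius $10$ about the origin, and $r=\sqrt{n/(N\epsilon^2)}\le1$. For $\alpha\in[0,1]$, the set $\mathcal F_\alpha$ consists of the $C^2$ functions $g$ on $\mathbb R^n$ such that, for all $x,y$,
$$\|\nabla g(0)\|\le2,\qquad I\preceq\nabla^2g(x)\preceq3I,\qquad \|\nabla^2g(x)-\nabla^2g(y)\|\le2\|x-y\|^\alpha.$$

For $\alpha=0$ the last condition is redundant. Let $\mathcal Q$ be the set of quadratics satisfying these conditions, so that $\mathcal F_{\rm rv}\subset\mathcal Q\subset\mathcal F_\alpha$. Under Assumption 1 we have $\bar f\in\mathcal F_\alpha$, $\|x^*\|\le2$ and $\nabla\bar f(x^*)=0$.

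### 3.2 Iterative Distributed Algorithms

The agents have independent private coins and may also use public coins. In round $t$, agent $i$ broadcasts a message to its neighbors and updates an estimate $x_i(t)$. Both are arbitrary measurable functions of its cost, the coins it can see, and the messages it has received.

The estimates must lie in a bounded set, which may depend on the algorithm and need not be $\mathcal X$. We put $\bar x(t)=\frac1N\sum_i x_i(t)$. The *observation* $\rho$ consists of the public coins and all messages.

### 3.3 Agreement, Accuracy and Differential Privacy

**Definition 1.** An algorithm is *$\epsilon$-differentially private* if changing one agent's cost changes the probability of any set of observations by a factor of at most $e^\epsilon$.

**Definition 2.** An algorithm is *$d$-accurate* and has *disagreement at most $\delta$* if, for all costs in $\mathcal F$,
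$$\limsup_{t\to\infty}\mathbb E\|\bar x(t)-x^*\|^2\le d,\qquad \limsup_{t\to\infty}\frac1N\sum_i\mathbb E\|x_i(t)-\bar x(t)\|^2\le\delta^2.$$
We write $d_\delta(\mathcal F)$ for the infimum of $d$ over $\epsilon$-differentially private algorithms with disagreement at most $\delta$.

Since the estimates are bounded, $\delta=0$ is exactly the convergence requirement of [1]. The choice $\delta=\infty$ removes that requirement.

## 4 An Algorithm without Agreement

### 4.1 Algorithm Description

An agent *publishes* a value by having all agents relay it. By strong connectivity, everyone has the value after $N-1$ rounds.

Published values come from a subroutine $R$, a Gaussian form of the randomizer of [4] (see also [13]). Its inputs are a vector $v$, a bound $\beta\ge\|v\|$, and a budget $\eta\in(0,1]$. Matrices are treated as vectors.

**Subroutine $R(v,\beta,\eta)$.** Put $\tau=\tanh(\eta/2)$ and draw a standard Gaussian vector $G$. Set $Y=G$ with probability
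$$\tfrac12\Big(1+\tau\tfrac{\|v\|}{\beta}\operatorname{sign}\langle v,G\rangle\Big),$$
and $Y=-G$ otherwise. Return $\sqrt{\pi/2}\,(\beta/\tau)Y$.

**Algorithm 1.** Put $T=\lceil\log_2(2/r)\rceil$, $\epsilon_t=\frac\epsilon8(3/4)^{T-t}$ and $z(0)=0$.

1. For $t=1,\dots,T$, each agent publishes $R(\nabla f_i(z(t-1)),8,\epsilon_t)$. Let $y(t)$ be the average report. Let $z(t)$ be the projection of $z(t-1)-\frac12y(t)$ onto the ball of radius $2$.
2. Put $z=z(T)$. Each agent publishes $R(\nabla^2f_i(z),3\sqrt n,\epsilon/2)$. Symmetrize the average report and raise all eigenvalues below $1$ to $1$. Call the result $\hat H$.
3. Each agent sets $x_i=z-\hat H^{-1}\nabla f_i(z)$, keeps this estimate, and sends nothing further.

Assumption 1 guarantees the bounds passed to $R$. It also gives $\|x_i\|\le2+8$, so all estimates lie in $\mathcal X$. The noise decays geometrically, as in [1], but the step size is constant.

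### 4.2 Differential Privacy

**Lemma 2.** *The output $W$ of $R(v,\beta,\eta)$ has mean $v$, and $\|\langle u,W\rangle\|_{\psi_2}\le C\beta/\eta$ for unit $u$. Its densities for any two values of $v$ differ by a factor of at most $e^\eta$.*

*Proof.* Relative to the standard Gaussian law, $Y$ has density $1+\tau\frac{\|v\|}\beta\operatorname{sign}\langle v,y\rangle$. This gives $\mathbb EY=\sqrt{2/\pi}\,\tau v/\beta$ and the ratio bound $(1+\tau)/(1-\tau)=e^\eta$. The sub-Gaussian bound follows from $|\langle u,Y\rangle|=|\langle u,G\rangle|$. ∎

**Theorem 3.** *Algorithm 1 is $\epsilon$-differentially private.*

*Proof.* The observation is a function of the reports, whose joint density is a product of conditional densities. Changing $f_i$ affects only the factors of agent $i$. By Lemma 2, their product changes by a factor of at most $\exp(\sum_t\epsilon_t+\epsilon/2)\le e^\epsilon$. ∎

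### 4.3 Accuracy

**Theorem 4.** *For costs in $\mathcal F_\alpha$, Algorithm 1 satisfies*
$$\|z-x^*\|_{L^4}\le Cr,\qquad \mathbb E\|\bar x-x^*\|^2\le Cr^2(r^{2\alpha}+nr^2).$$
*For costs in $\mathcal Q$, the term $r^{2\alpha}$ can be omitted.*

*Proof.* The map $x\mapsto x-\frac12\nabla\bar f(x)$ fixes $x^*$ and is $\frac12$-Lipschitz. Applying Lemma 2 and Proposition 1 conditionally on the past gives
$$\|z(t)-x^*\|_{L^4}\le\tfrac12\|z(t-1)-x^*\|_{L^4}+Cr(4/3)^{T-t}.$$
Thus $w=z-x^*$ satisfies $\|w\|_{L^4}\le2^{1-T}+Cr\sum_{j\ge0}(2/3)^j\le Cr$.

Let $H=\nabla^2\bar f(z)$. Since $H\succeq I$, raising the eigenvalues in step 2 at most doubles the distance to $H$ in operator norm. Proposition 1 with $\beta=C\sqrt n/\epsilon$ therefore gives
$$\mathbb E\big[\|\hat H-H\|^2\mid z\big]\le Cnr^2.$$

Next, $\nabla\bar f(z)=Hw+\xi$, where $\|\xi\|\le2\|w\|^{1+\alpha}$, and $\xi=0$ for quadratics. Averaging step 3 yields
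$$\bar x-x^*=\hat H^{-1}\big((\hat H-H)w-\xi\big).$$
The claim follows because $\|\hat H^{-1}\|\le1$ and $2+2\alpha\le4$. ∎

The agents can instead all adopt $z$. Hence $d_0(\mathcal F_\alpha)\le Cr^2$.

## 5 Lower Bounds

We draw the costs at random and bound the expected error at an arbitrary fixed round. From now on, $\rho$ and $x_i$ denote the observation and estimates at that round. Since the estimates are bounded, the reverse Fatou lemma transfers such bounds to Definition 2.

### 5.1 Conditioning on the Observation

The *variables* of a set of agents are their costs, their private coins, and any auxiliary randomness used to draw their costs. The following facts are standard [9, 10].

**Proposition 5.** *Partition the agents into blocks whose variables are independent.*

*(a) The variables of different blocks remain independent given $\rho$.*

*(b) If $\{i\}$ is a block, the conditional law of $f_i$ given $\rho$ has density in $[e^{-\epsilon},e^\epsilon]$ with respect to its prior law.*

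*Proof.* Reveal the public coins and then the messages one at a time. Given the past, each message is a function of the variables of one block, so conditioning on it preserves independence. This proves (a). For (b), privacy and independence imply that $\mathbb P[f_i\in S,\rho\in Y]$ is within a factor $e^{\epsilon}$ of $\mathbb P[f_i\in S]\,\mathbb P[\rho\in Y]$ for all $S,Y$. ∎

We will draw the costs of a group of agents as follows. Let $P_\theta(dz)\propto e^{\langle\theta,z\rangle}\nu(dz)$, where $\nu$ is a probability measure with bounded support in $\mathbb R^D$. Draw $\theta$ from a compactly supported Lipschitz density $\varpi$. Given $\theta$, the agents in the group receive independent $Z_i\sim P_\theta$, which parametrize their costs. The variables of all other agents are independent of these draws.

The next lemma adapts the integration by parts behind the van Trees inequality [14] to estimates that depend on private data. Its first claim follows the Fisher information bound of [6].

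**Lemma 6.** *Suppose $\operatorname{Cov}(P_\theta)\preceq2I$ on the support of $\varpi$. Let $s=\nabla_\theta\log\varpi(\theta\mid\rho)$ be the score of the posterior density. Then*
$$\mathbb E\|s\|^2\le2\,\mathbb E\|\nabla\log\varpi(\theta)\|^2+CN\epsilon^2.$$
*Moreover, $\mathbb E[s\mid\rho]=0$. If $i$ is in the group and $W_i$ is a bounded vector function of $\rho$, $Z_i$ and the coins of $i$, then*
$$\mathbb E[W_is^T\mid\rho]=-\mathbb E\big[\operatorname{Cov}(W_i,Z_i\mid\rho,\theta)\mid\rho\big].\tag{2}$$

*Proof.* Let $\mu(\theta)$ be the mean of $P_\theta$, and let all sums run over the group. The law of the execution given $\theta$ is its law at $\theta=0$, reweighted in proportion to $\exp\langle\theta,\sum_jZ_j\rangle$. Hence the likelihood of $\rho$ is positive and smooth in $\theta$. Its logarithmic gradient is $\sum_j s_j$, where
$$s_j=\mathbb E[Z_j-\mu(\theta)\mid\rho,\theta].$$

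Apply Proposition 5 given $\theta$. Part (a) gives, for $i\ne j$,
$$\mathbb E[\langle s_i,s_j\rangle\mid\theta]=\mathbb E[\langle Z_i-\mu(\theta),Z_j-\mu(\theta)\rangle\mid\theta]=0.$$
Let $L$ be the density in part (b). For unit $u$,
$$\langle u,s_j\rangle=\int(L(z)-1)\langle u,z-\mu(\theta)\rangle\,P_\theta(dz)\le\sqrt2\,(e^\epsilon-1).$$
Since $s=\nabla\log\varpi+\sum_js_j$, the first claim follows.

The same reweighting shows that $\theta\mapsto\mathbb E[W_i\mid\rho,\theta]$ is smooth, with Jacobian $\operatorname{Cov}(W_i,\sum_jZ_j\mid\rho,\theta)$. By Proposition 5(a), only $j=i$ contributes. The posterior density is Lipschitz and compactly supported, so integration by parts gives (2) and $\mathbb E[s\mid\rho]=0$. ∎

A variance is a minimum of second moments. Therefore Proposition 5(b) also gives
$$\operatorname{Cov}(Z_i\mid\rho,\theta)\succeq e^{-\epsilon}\operatorname{Cov}(P_\theta).\tag{3}$$

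### 5.2 Accuracy with Partial Agreement

In Example 1, staying at home has disagreement at most $1$. The next theorem shows that, for small $\epsilon$ and $r$, nearly this much is needed to improve the order of the error.

**Theorem 7.** *Let $\delta_*=\sqrt{(1-1/N)\,e^{-\epsilon}(1-r^2/4)}$. For $0\le\delta\le1$,*
$$c(\delta_*-\delta)_+^2\,r^2\le d_\delta(\mathcal F_{\rm rv})\le C(1-\delta)^2r^2.$$
*In particular, $d_\delta(\mathcal F_\alpha)\asymp r^2$ for all $\delta\le1/3$ and all $\alpha$.*

*Proof.* For the upper bound, take $x_i=\delta a_i+(1-\delta)z$, with $z$ from Algorithm 1.

For the lower bound, put all agents in one group. Let $\nu$ be uniform on $\{-1,1\}^n$, and let $a_i=Z_i/\sqrt n$. With $\sigma=r/2$, take
$$\varpi(\theta)=\prod_j\sigma^{-1}\cos^2\frac{\pi\theta_j}{2\sigma}\quad\text{on }[-\sigma,\sigma]^n.$$
Then $\operatorname{Cov}(P_\theta)=\operatorname{diag}(1-\tanh^2\theta_j)$ and $\mathbb E\|\nabla\log\varpi\|^2=\pi^2n/\sigma^2$. Lemma 6 gives $\|s\|_{L^2}\le C\sqrt n/r$.

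Define
$$v=\frac1N\sum_i\mathbb E\operatorname{tr}\operatorname{Cov}(a_i\mid\rho,\theta),\qquad w=\frac1N\sum_i\mathbb E\operatorname{tr}\operatorname{Cov}(x_i\mid\rho,\theta).$$
By (3), $v\ge e^{-\epsilon}(1-r^2/4)\ge1/4$. The $x_i$ are independent given $(\rho,\theta)$, so
$$\hat\delta^2:=\frac1N\sum_i\mathbb E\|x_i-\bar x\|^2\ge(1-1/N)\,w.$$

Take the trace of (2) with $W_i=x_i-a_i$, and average over $i$. The Cauchy–Schwarz inequality gives
$$\mathbb E\langle\bar x-x^*,s\rangle\ge\sqrt n\,(v-\sqrt{vw}).$$
If $\hat\delta\le\delta_*$, the right side is at least $\frac12\sqrt n\,(\delta_*-\hat\delta)$. Hence $\|\bar x-x^*\|_{L^2}\ge cr(\delta_*-\hat\delta)_+$ at every round, which proves the lower bound.

The last claim follows from Theorem 4 and $\delta_*\ge\sqrt{3/(8e)}>0.37$. ∎

### 5.3 Accuracy without Agreement

Split the agents into two groups, of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, with independent variables. Each group has at least $N/3$ agents.

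**Lemma 8.** *Let $a$ and $b$ be bounded functions of the variables of the first and second group, respectively. Suppose*
$$x^*=U(a)+V(b)+B(a,b)+\xi,$$
*where $U(a)$ and $V(b)$ are bounded and $B$ is bilinear. Put $\tilde a=a-\mathbb E[a\mid\rho]$ and $\tilde b=b-\mathbb E[b\mid\rho]$. Then*
$$\|\bar x-x^*\|_{L^2}\ge\|B(\tilde a,\tilde b)\|_{L^2}-\|\xi\|_{L^2}.$$

*Proof.* Expanding $B$ and splitting $\bar x$ by group gives
$$\bar x-x^*+\xi=U'+V'-B(\tilde a,\tilde b).$$
Here $U'$ depends only on $\rho$ and the first group's variables, and $V'$ only on $\rho$ and the second group's. By Proposition 5(a), $B(\tilde a,\tilde b)$ has mean zero given $\rho$ and the variables of either group. It is therefore orthogonal to $U'+V'$ in $L^2$. ∎

To use the lemma, we need the uncertainties in $a$ and $b$ to overlap in many directions. By (1), lower bounds on the determinants of their conditional covariances suffice.

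**Lemma 9.** *Let $m\ge1$, $k\in\{1,m\}$, $D=mk$ and $\sigma^2=\min\{1,D/(N\epsilon^2)\}$. One can draw $m\times k$ matrices $Y_i$ with $\|Y_i\|\le1$, one for each agent in a group, so that $S=\frac1N\sum_iY_i$ has the following properties.*

*(a) $\|S\|_{L^6}\le C\sigma$.*

*(b) If the $Y_i$ parametrize the group's costs, then for every $\epsilon$-differentially private algorithm, with probability at least $3/4$,*
$$\big(\det\operatorname{Cov}(S\mid\rho)\big)^{1/D}\ge c\sigma^2/m.$$

The proof is in the appendix. We can now prove the main result.

**Theorem 10.** *Under Assumption 1, for every $\alpha\in[0,1]$,*
$$d_\infty(\mathcal F_\alpha)\asymp r^2\min\{1,\ r^{2\alpha}+nr^2\}.$$
*For $n\ge2$, also $d_\infty(\mathcal Q)\asymp r^2\min\{1,nr^2\}$.*

*Proof.* For the upper bounds, use the better of the two estimates in Theorem 4. For the lower bounds we give two constructions. In both, $\kappa\le1/2$ is a small universal constant chosen last, and $c,C$ do not depend on $\kappa$ until it is fixed.

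*Unknown curvature.* Let $n\ge2$ and $m=\lfloor n/2\rfloor$. Let $u,v\in\mathbb R^m$ be disjoint blocks of coordinates of $x$. Use Lemma 9 to draw matrices $Y_i$ for the first group ($k=m$) and vectors $Y_i'$ for the second ($k=1$). Their scales satisfy $\sigma^2\asymp\min\{1,nr^2\}$ and $\sigma'\asymp r$.

Give the two groups the costs
$$\|x\|^2-2\kappa\,u^TY_iv\qquad\text{and}\qquad\|x\|^2-2\langle Y_i',v\rangle,$$
which belong to $\mathcal Q$. Put $A=\kappa S$ and $b=S'$. The minimizer satisfies $u=Av$ and $v=(I-A^TA)^{-1}b$, and any remaining coordinate is zero. Thus
$$x^*=(Ab,b,0)+\xi,\qquad\|\xi\|\le2\|A\|^2\|b\|.$$
By Lemma 9(a) and $\sigma\le1$, we have $\|\xi\|_{L^2}\le C\kappa^2\sigma\sigma'$.

Let $\Sigma_A,\Sigma_b$ be the covariances given $\rho$. With probability at least $1/2$, Lemma 9(b) holds for both groups. On that event, conditional independence and (1) give
$$\mathbb E\big[\|\tilde A\tilde b\|^2\mid\rho\big]=\operatorname{tr}\big(\Sigma_A(I_m\otimes\Sigma_b)\big)\ge m^2\cdot\frac{c\kappa^2\sigma^2}{m}\cdot\frac{c\sigma'^2}{m}.$$
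Lemma 8 now yields $\|\bar x-x^*\|_{L^2}\ge(c\kappa-C\kappa^2)\sigma\sigma'$. Fixing $\kappa$ small gives
$$d_\infty(\mathcal Q)\ge cr^2\min\{1,nr^2\}.\tag{4}$$

*Varying curvature.* For $n\ge3$, let $m=\lfloor n/3\rfloor$. Choose orthogonal $m\times m$ matrices $O_1,\dots,O_m$ such that
$$\Big|\sum_lw_l\,u^TO_lv\Big|\le C\|u\|\|v\|\|w\|\quad\text{for all }u,v,w\in\mathbb R^m.$$
Independent Haar matrices have this property with positive probability. Indeed, for fixed unit vectors the sum has sub-Gaussian norm at most $C/\sqrt m$. A union bound over $1/6$-nets of the three spheres, each with at most $13^m$ points, completes the argument.

Regard $u,v,w$ as disjoint blocks of coordinates of $x$, and put $p(x)=\sum_lw_l\,u^TO_lv$. Let $E_1,E_2$ embed $\mathbb R^m$ as the $u$ and $v$ blocks. For $n\le2$, instead take $m=1$, $O_1=1$ and $p(x)=x_1^3/6$, with both embeddings onto the first coordinate.

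In either case $\|\nabla^3p\|\le C$. Also, $\nabla p(E_1a+E_2b)$ is the sum of a function of $a$, a function of $b$, and a bilinear term $B$ with
$$\|B(a,b)\|^2=\sum_l(a^TO_lb)^2.$$

Fix a smooth function $\chi$ on $[0,\infty)$ that equals $1$ on $[0,1]$ and $0$ on $[4,\infty)$. Set
$$K=r/\kappa,\qquad\lambda=\kappa^2r^{\alpha-1},\qquad q(x)=p(x)\,\chi(\|x\|^2/K^2).$$
Then $\nabla q(0)=0$, $\|\nabla^3q\|\le C$, and $\|\nabla^2q(x)\|\le C\min\{\|x\|,K\}$. In particular, the $\alpha$-Hölder constant of $\nabla^2q$ is at most $CK^{1-\alpha}$.

Use Lemma 9 with $k=1$ in both groups, so that $\sigma\asymp r$. Give agent $i$ in group $j$ the cost
$$f_i(x)=\|x\|^2-2\lambda q(x)-2\langle E_jY_i,x\rangle.$$
Since $\lambda K\le\kappa$ and $\lambda K^{1-\alpha}\le\kappa$, these costs lie in $\mathcal F_\alpha$ for small $\kappa$.

Let $a,b$ be the sums $S$ of the two groups, and put $y=E_1a+E_2b$. The optimality condition is $x^*=y+\lambda\nabla q(x^*)$. For small $\kappa$ it implies $\|x^*\|\le2\|y\|$, and then $\|x^*-y\|\le C\lambda\|y\|^2$. Consequently,
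$$\|\nabla q(x^*)-\nabla q(y)\|\le C\lambda\|y\|^3.$$
The difference $\nabla q(y)-\nabla p(y)$ vanishes for $\|y\|\le K$, and always has norm at most $C\|y\|^2$. Since $\lambda\le1/K$, we obtain
$$x^*=y+\lambda\nabla p(y)+\xi,\qquad\|\xi\|\le C\lambda\|y\|^3/K.$$
Lemma 9(a) gives $\|\xi\|_{L^2}\le C\kappa\lambda r^2$.

On the other hand, by Lemma 9(b) and (1), with probability at least $1/2$,
$$\mathbb E\big[\|B(\tilde a,\tilde b)\|^2\mid\rho\big]=\sum_l\operatorname{tr}(O_l^T\Sigma_aO_l\Sigma_b)\ge m^2(c\sigma^2/m)^2\ge cr^4.$$
Lemma 8 yields $\|\bar x-x^*\|_{L^2}\ge(c-C\kappa)\lambda r^2$. Fixing $\kappa$ small gives
$$d_\infty(\mathcal F_\alpha)\ge cr^{2+2\alpha}.\tag{5}$$

For $n\ge2$, combine (4) and (5). For $n=1$, (5) suffices because $nr^2\le r^{2\alpha}$. ∎

## 6 Arbitrary Sets of Cost Functions

We now drop Assumption 1 and assume only $N\epsilon^2\ge1$.

### 6.1 Second-Order Sensitivity

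**Definition 3.** Take a PDOP and two disjoint sets of agents, and specify new costs in $\mathcal F$ for the agents in these sets. For $a,b\in\{0,1\}$, let $x^*_{ab}$ be the minimizer when the first set switches to its new costs if $a=1$, and the second switches if $b=1$. The *mixed difference* is
$$x^*_{11}-x^*_{10}-x^*_{01}+x^*_{00}.$$
The *second-order sensitivity* $\Delta_2(m)$ is the supremum of its norm when both sets have at most $m$ agents.

Cutting the sets into pieces and telescoping shows that a mixed difference for sets of sizes $j,j'$ has norm at most
$$\lceil j/m\rceil\,\lceil j'/m\rceil\,\Delta_2(m).\tag{6}$$

We need one consequence of the clone decomposition of Feldman, McMillan and Talwar [15]. The appendix gives their argument in the form required here.

**Lemma 11.** *Suppose that $M$ agents receive a list of $M$ costs in uniformly random order, and all other costs are fixed. Changing one entry of the list changes the law of $\rho$ by at most $C\epsilon/\sqrt M$ in total variation.*

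### 6.2 Accuracy

**Theorem 12.** *Let $m=\lceil\sqrt N/\epsilon\rceil$. For every $\mathcal F$,*
$$d_\infty(\mathcal F)\ge c\,\Delta_2(m)^2.$$
*If $|\mathcal F|=k\le N$, then $d_\infty(\mathcal F)\le C_k\Delta_2(m)^2$, where $C_k$ depends only on $k$. One published report per agent suffices.*

*Proof.* The upper bound is proved in the appendix. For the lower bound, put $m'=\max\{1,\lfloor c_0\sqrt N/\epsilon\rfloor\}$, where $c_0\le1/3$ is a small constant. Then $m'\le\lfloor N/2\rfloor$.

Take a mixed difference $w$ for sets of at most $m'$ agents. Extend the sets to two groups as in Section 5.3. Draw independent fair bits $a,b$, switch the costs accordingly, and permute the costs uniformly within each group. Permutations do not affect the minimizer, so $x^*=U(a)+V(b)+ab\,w$. By Lemma 8,
$$\mathbb E\|\bar x-x^*\|^2\ge\|w\|^2\,\mathbb E\big[\operatorname{Var}(a\mid\rho)\operatorname{Var}(b\mid\rho)\big].$$

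If $m'=1$, privacy keeps the posterior odds of each bit in $[1/e,e]$. Both variances are then at least $1/6$.

Otherwise, put $y=2\mathbb P[a=1\mid\rho]-1$. Then $4\operatorname{Var}(a\mid\rho)\ge1-|y|$. Moreover, $\mathbb E|y|$ is the total variation distance between the laws of $\rho$ given $a=0$ and given $a=1$. For small $c_0$, at most $m'$ applications of Lemma 11 bound this distance by $1/4$. The same holds for $b$. The expected product of the variances is therefore at least $(1-\frac14-\frac14)/16$.

In both cases $d_\infty(\mathcal F)\ge\Delta_2(m')^2/36$. Finally, (6) gives $\Delta_2(m)\le C\Delta_2(m')$. ∎

The next theorem is a counterpart of the classical fact that a continuous function on an interval, with second differences uniformly $o(h^2)$, is affine.

**Theorem 13.** *Every set $\mathcal F$ satisfies exactly one of the following.*

*(i) The minimizer of every finite sum of costs in $\mathcal F$ is the average of their individual minimizers. Then $d_\infty(\mathcal F)=0$, with no communication.*

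*(ii) There is $c_{\mathcal F}>0$ such that $d_\infty(\mathcal F)\ge c_{\mathcal F}(N\epsilon^2)^{-2}$ for all sufficiently large $N$ and all $\epsilon\in[N^{-1/2},1]$.*

*Proof.* Suppose all mixed differences vanish for $N_0$ agents. Then $x^*$ is a sum of functions of the individual costs. Averaging over permutations gives $x^*=\frac1{N_0}\sum_i\phi(f_i)$. Taking all costs equal shows that $\phi(g)$ is the minimizer of $g$. So if (i) fails, there is a nonzero mixed difference $w$ for some $N_0$.

Replace each of these $N_0$ agents by $\lfloor N/N_0\rfloor$ copies, and give the remaining agents a fixed cost. As $N\to\infty$, the four average costs converge uniformly to the original ones, so their minimizers converge too. Thus $\Delta_2(N)\ge\|w\|/2$ for large $N$. Since $\lceil N/m\rceil\le2\epsilon\sqrt N$, (6) gives $\Delta_2(m)\ge\|w\|/(8N\epsilon^2)$. Theorem 12 now gives (ii). ∎

### 6.3 Discussion

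**Example 2.** Modify the rendezvous so that agents value travel differently. On $[-1,1]$, let each cost be either $\frac12(x+1)^2$ or $(x-1)^2$. If a fraction $p$ of the agents have the second cost, then $x^*=(3p-1)/(1+p)$. The second derivative in $p$ lies in $[-8,-1]$, so $\Delta_2(m)\asymp(m/N)^2$ for $m\le N$. Theorem 12 gives $d_\infty\asymp(N\epsilon^2)^{-2}$. Two unequal weights are thus enough to rule out the exact accuracy of Example 1.

The average $\bar x$ in Algorithm 1 is not known to any agent, and releasing it is not covered by Theorem 3. Suppose, however, that one secure noisy summation is available. Changing one cost moves $\bar x$ by at most $20/N$ given the observation. It can therefore be released with noise of density proportional to $e^{-\epsilon N\|y\|/20}$, at a total privacy level of $2\epsilon$. The added error is $O(n^2/(N\epsilon)^2)$, which is absorbed by the bound of Theorem 4. Our lower bounds do not cover algorithms with such a primitive.

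## 7 Conclusion

We separated the error caused by privacy in PDOP from the error caused by requiring agreement as well. For smooth, well-conditioned costs, agreement multiplies the optimal error by a factor of order $\max\{1,N\epsilon^2/n^2\}$. If the Hessians are only assumed bounded, it costs a constant factor. Without agreement, exact accuracy for all $N$ is possible precisely when minimizers average, as in the rendezvous problem.

Our results concern pure differential privacy with $\epsilon\le1$, and Theorem 10 fixes the condition number. The dependence on the condition number remains open, as does the best constant $C_k$ in Theorem 12.

## Appendix

**Proof of Lemma 9.** A standard Gaussian $m\times k$ matrix $G$ satisfies $\mathbb E\|G\|\le2\sqrt m$. Hence $\|G\|\le4\sqrt m$ with probability at least $1/2$.

Let $P_\theta$ be the law of $\theta+G$ conditioned on having operator norm at most $12\sqrt m$. This is a family of the form used in Lemma 6. Take
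$$\varpi(\theta)\propto e^{-\|\theta\|_F^2/(2\sigma^2)}\zeta(\theta)^2,\qquad\zeta(\theta)=\Big(1-\frac{\|\theta\|}{8\sigma\sqrt m}\Big)_+.$$
Draw $\theta$ and the $Z_i$ as in Section 5.1, and put $Y_i=Z_i/(12\sqrt m)$. If the group has $M$ agents and $\bar Z$ is the average of their $Z_i$, then
$$S=\frac MN\cdot\frac{\bar Z}{12\sqrt m},\qquad\frac13\le\frac MN\le1.$$

For $\theta$ in the support of $\varpi$, the conditioning event has probability at least $1/2$. So the density of $P_\theta$ is at most twice that of $\theta+G$. It follows that unit linear functionals of $Z_i-\theta$ have sub-Gaussian norm at most $C$, and that
$$I/8\preceq\operatorname{Cov}(P_\theta)\preceq2I.\tag{7}$$
For the lower bound in (7), note that each one-dimensional marginal has density at most $\beta=2/\sqrt{2\pi}$. Its variance is thus at least $1/(12\beta^2)>1/8$.

*Part (a).* The mean $\mu(\theta)$ has Jacobian $\operatorname{Cov}(P_\theta)$. It is therefore $2$-Lipschitz in Frobenius norm on the support of $\varpi$, which is convex.

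For unit $u$, the matrix $\theta'=(I-uu^T)\theta$ lies in this support and is fixed by the reflection $I-2uu^T$. By symmetry, $u^T\mu(\theta')=0$. Hence
$$\|u^T\mu(\theta)\|\le2\|\theta-\theta'\|_F\le2\|\theta\|,$$
and so $\|\mu(\theta)\|\le16\sigma\sqrt m$. Proposition 1, applied given $\theta$, yields $\|\bar Z\|_{L^6}\le C\sqrt m(\sigma+M^{-1/2})$. Since $\sigma^2\ge1/N$, this proves (a).

*Part (b).* Regard all matrices as vectors in $\mathbb R^D$. We have $\mathbb E\,\zeta(\sigma G)^2\ge1/8$, and $\|\nabla\zeta\|\le1/(8\sigma\sqrt m)$ almost everywhere. From $\nabla\log\varpi=-\theta/\sigma^2+2\nabla\zeta/\zeta$ we obtain
$$\mathbb E\|\nabla\log\varpi\|^2\le8\Big(\frac{2D}{\sigma^2}+\frac{8}{64\sigma^2m}\Big)\le\frac{17D}{\sigma^2}.$$

Let $J=\mathbb E[ss^T\mid\rho]$. Since $N\epsilon^2\le D/\sigma^2$, Lemma 6 and Markov's inequality show that, with probability at least $3/4$,
$$(\det J)^{1/D}\le\operatorname{tr}J/D\le C/\sigma^2.$$

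By (2), (3) and (7), the matrix $\Gamma=-\mathbb E[\bar Zs^T\mid\rho]$ is symmetric and satisfies $\Gamma\succeq I/(8e)$. The conditional covariance of $(\bar Z,s)$ is positive semidefinite, with off-diagonal block $-\Gamma$. Therefore
$$\det\operatorname{Cov}(\bar Z\mid\rho)\cdot\det J\ge(\det\Gamma)^2\ge(8e)^{-2D}.$$
Combining the last two displays and rescaling from $\bar Z$ to $S$ proves (b). ∎

**Proof of Lemma 11.** Let $\mathcal G$ be the finite set of costs involved. First draw all $N$ costs independently and uniformly from $\mathcal G$, and put $L_i(g)=|\mathcal G|\,\mathbb P[f_i=g\mid\rho]$. By Proposition 5(a) and Bayes' rule, the law of $\rho$ for fixed costs has density $\prod_iL_i(f_i)$ with respect to its law under this uniform draw. Privacy gives $L_i(g)\le e^\epsilon L_i(g')$ almost surely.

Treat the elements of $\mathcal G$ as formal symbols, and extend each $L_i$ linearly to their affine combinations. Call a combination *admissible* if every $L_i$ is almost surely nonnegative on it. By multilinearity, $\prod_iL_i$ is a probability density for any admissible arguments.

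Let $g,g'$ be the old and new entries. The combinations
$$u=\frac{e^\epsilon g-g'}{e^\epsilon-1},\qquad u'=\frac{e^\epsilon g'-g}{e^\epsilon-1}$$
are admissible. With $p=e^\epsilon/(1+e^\epsilon)$, we have $g=pu+(1-p)u'$ and $g'=(1-p)u+pu'$. Since $u+u'=g+g'$ and $e^\epsilon<3$, every other entry of the list can be written as $\frac16u+\frac16u'+\frac23w$ with an admissible remainder $w$.

Replace each entry independently by a random term of its decomposition. By multilinearity, the law of $\rho$ is unchanged. Condition on which entries become remainders, and let $j$ be the number of all other entries. Then $j-1\sim\operatorname{Bin}(M-1,1/3)$.

Because the order is uniform, the conditional law of $\rho$ depends only on how many of these $j$ entries equal $u$. This number is $\operatorname{Bin}(j-1,1/2)$ plus an independent Bernoulli variable. The latter has mean $p$ for the old list and $1-p$ for the new one. The total variation distance between the two counts is $2p-1$ times the largest binomial probability, which is at most $C\epsilon/\sqrt j$. Finally, $\mathbb E\,j^{-1/2}\le(\mathbb E\,j^{-1})^{1/2}\le\sqrt{3/M}$. ∎

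**Proof of the upper bound in Theorem 12.** We use a discrete form of Whitney's approximation by affine functions [16].

Number the costs $1,\dots,k$. Write $x^*(h)$ for the minimizer when $h_j$ agents have cost $j$, and put $|v|=\frac12\|v\|_1$ and $\Delta=\Delta_2(m)$. If $h,h',h+v,h'+v$ are all histograms of $N$ agents, then
$$\big\|x^*(h+v)-x^*(h)-x^*(h'+v)+x^*(h')\big\|\le\lceil|v|/m\rceil\,\lceil|h-h'|/m\rceil\,\Delta.\tag{8}$$
To see this, note that both $h$ and $h'$ contain the $|v|$ costs that $v$ removes. Assign these costs to one set of agents. The other agents pass from $h$ to $h'$ by $|h-h'|$ changes, so (6) applies.

Now let $h$ be the true histogram. An agent with cost $j$ publishes $R(e_j,1,\epsilon)$, where $e_j$ is the $j$th unit vector of $\mathbb R^k$. By Lemma 2 this is $\epsilon$-differentially private. By Proposition 1, the sum $\tilde h$ of the reports satisfies $\big\||\tilde h-h|\big\|_{L^4}\le C_km$.

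Put $\ell=\min\{m,\lfloor N/k\rfloor\}$. Since $m\le N$, we have $\ell\ge m/(2k)$. Among histograms with all counts at least $\ell$, let $\hat h$ be one closest to $\tilde h$ in $|\cdot|$. Some such histogram lies within $k\ell$ of $h$. Thus $J=|\hat h-h|$ satisfies $J\le2|\tilde h-h|+k\ell$, and $\|J\|_{L^4}\le C_km$.

For integers $0\le s\le\ell$, define
$$\psi_j(s)=x^*(\hat h+s(e_j-e_1))-x^*(\hat h)-s\lambda_j,$$
where the vector $\lambda_j$ is chosen so that $\psi_j(\ell)=0$. Also $\psi_j(0)=0$. Let $s$ maximize $\|\psi_j(s)\|$, and put $t=\min\{s,\ell-s\}$. By (8),
$$2\|\psi_j(s)\|\le\|\psi_j(s-t)\|+\|\psi_j(s+t)\|+\Delta.$$
One of the two norms on the right is zero, so $\max_s\|\psi_j(s)\|\le\Delta$.

Consider a move $v=s(e_j-e_l)$ with $s\le\ell$. Applied at $\hat h+s(e_l-e_1)$, it changes $x^*$ by $s(\lambda_j-\lambda_l)$ up to an error of $2\Delta$. By (8), the error is at most $(4+J/m)\Delta$ at any histogram within $J$ of $\hat h$ where the move is possible.

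One can pass from $\hat h$ to $h$ by fewer than $k$ transfers from surplus to deficit coordinates, of total size $J$. Cutting these transfers into moves of size at most $\ell$ gives at most $k+J/\ell$ moves, all within $J$ of $\hat h$. Hence
$$\Big\|x^*(h)-x^*(\hat h)-\sum_j(h_j-\hat h_j)\lambda_j\Big\|\le(k+J/\ell)(4+J/m)\,\Delta.$$

An agent with cost $j$ sets
$$x_i=x^*(\hat h)+N\lambda_j-\sum_l\hat h_l\lambda_l.$$
These estimates may lie outside $\mathcal X$, but they take finitely many values and so are bounded. The left side of the last inequality is exactly $\|x^*-\bar x\|$. Squaring and using $\|J\|_{L^4}\le C_km$ gives $\mathbb E\|\bar x-x^*\|^2\le C_k\Delta^2$. ∎
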